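# ON THE SMALLEST CORNER SETS OF TUKEY DEPTH CONTOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a distribution asymmetric if its maximal Tukey depth is less than 1/2. For every $d\ge2$ we construct an asymmetric distribution on $\mathbb R^d$, with a real-analytic strictly quasi-concave density, each of whose depth contours is smooth outside a set of dimension $\lceil d/2\rceil-1$. Among contiguous asymmetric distributions with a density and a unique median, no smaller dimension is possible for the contours near the median. In the same class, for $d=4$, a finite graph is homeomorphic to the corner set of every contour of some distribution if and only if the graph is not planar. The examples have heavy tails. If only the contours near the median are prescribed, they can be replaced by smooth log-concave densities.

*Key Words and Phrases:* depth contours, halfspace symmetry, optimal halfspace, planar graph, Tukey depth, van Kampen–Flores complex.

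## 1. Introduction

The contours of the Tukey depth (Tukey, 1975) bound convex sets, and they may have corners. Gijbels and Nagy (2016) showed that the corners are exactly the points with more than one optimal halfspace. These are also the points where the usual asymptotic theory of the sample depth can fail (Massé, 2004). Gijbels and Nagy found corners for several bivariate distributions, among them one with a smooth strictly quasi-concave density modelled on a triangle.

That example has no centre of symmetry, and lack of symmetry is itself a source of irregularity. Call a distribution *asymmetric* if it is not halfspace symmetric, that is, if its maximal depth is below 1/2. For a contiguous asymmetric distribution with a density, the ray basis theorem gives at least three optimal halfspaces at a median (Rousseeuw and Ruts, 1999; Laketa and Nagy, 2021; for convex bodies see Patáková et al., 2022). Jiao and Zhu (2026) showed that exactly three can occur in every dimension. The links between smooth contours, floating bodies and symmetry are surveyed by Nagy et al. (2019). Here we ask the following question.

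**(Q)** How small can the corner sets of the contours of an asymmetric distribution be, and what shapes can they take?

A tie between two isolated optimal halfspaces is a single equation. One might therefore expect the corners to fill a set of dimension $d-2$ in a contour. We show that about half of this dimension suffices.

- For every $d\ge2$ there is an asymmetric distribution with a real-analytic strictly quasi-concave density such that the corner set of *every* contour has dimension $\lceil d/2\rceil-1$ (Proposition 4).
- In $\mathbb R^4$, every non-planar finite graph occurs, up to homeomorphism, as the corner set of every contour of such a distribution (Proposition 5).
- Both statements are optimal among contiguous asymmetric distributions with a density and a unique median. Near the median, neither a smaller dimension nor, in $\mathbb R^4$, a planar graph can occur.

These distributions have no finite mean. We also give smooth log-concave examples, for which the same corner sets are obtained on all contours sufficiently close to the median.

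The contribution of the paper lies in the constructions. Their optimality follows from a variant of the classical Borsuk–Ulam proof of the van Kampen–Flores theorem (see Matoušek, 2003), which we include for completeness. The closest construction in the literature is that of Jiao and Zhu (2026), who use an odd perturbation to prescribe the masses of the halfspaces through one point. We need to control the optimal halfspaces at all points at once.

Section 2 contains the topological obstruction, and a lemma that turns a polyhedron into a minimization problem with known points of non-uniqueness. This problem is realized by perturbed Student distributions in Section 3, and locally by log-concave distributions in Section 4. In Section 5 we choose the polyhedra. Section 6 lists what remains open.

## 2. Corners of Depth Contours

Let $d\ge2$. Write $\mathbb B$ for the closed unit ball of $\mathbb R^d$ and $\mathbb S$ for the unit sphere. Every distribution $P$ below has a density and is *contiguous*: no slab of zero probability has positive probability on both of its sides. The halfspace function and the depth are
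$$\mathcal G(\theta;x)=P\{y:\langle y,\theta\rangle\ge\langle x,\theta\rangle\},\qquad D(x)=\min_{\theta\in\mathbb S}\mathcal G(\theta;x).$$
Both are continuous, and $\mathcal G(-\theta;x)=1-\mathcal G(\theta;x)$. The set $O(x)$ of minimizing directions is compact and upper semicontinuous in $x$.

Put $p^*=\max D$. A *median* is a point of depth $p^*$, and $P$ is asymmetric if $p^*<1/2$. For $0<p<p^*$ the region $D_p=\{D\ge p\}$ is a convex body, and its boundary is the $p$-contour. By Gijbels and Nagy (2016, Proposition 1), this contour is non-smooth at $x$ if and only if $O(x)$ has more than one element. The set of these points is the *corner set* $\Sigma_p$. Dimension means topological dimension, which never exceeds Hausdorff dimension.

### 2.1. An Obstruction

**Proposition 1.** *Let $P$ be a contiguous asymmetric distribution with a density and a unique median. For all $p<p^*$ close enough to $p^*$, there is no continuous injection of $\Sigma_p$ into $\mathbb R^{d-2}$. In particular, $\dim\Sigma_p\ge\lceil d/2\rceil-1$.*

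*Proof.* Let $m$ be the median and $O=O(m)$. Since $p^*<1/2$, the distance $2\kappa$ between $O$ and $-O$ is positive. The regions $D_p$ shrink to $m$. Hence for $p$ close to $p^*$ and all $x\in D_p$, every element of $O(x)$ is within $\kappa/8$ of $O$. The set
$$Z=\{x\in\partial D_p:\operatorname{diam}O(x)\ge\kappa/4\}$$
is a compact subset of $\Sigma_p$.

We claim that if $\theta\in\mathbb S$ has $\operatorname{dist}(\theta,O)\ge\kappa$, then every maximizer $x$ of $\langle\theta,\cdot\rangle$ on $D_p$ lies in $Z$. Otherwise $O(x)$ is within $3\kappa/8$ of a single $u\in O$. The vector $v=\theta-u$ has $|v|\ge\kappa$ and $\langle v,\theta\rangle=-\langle v,u\rangle=|v|^2/2$. Therefore $\langle v,u'\rangle<0$ for all $u'\in O(x)$.

Move $x$ to $x+sv$ with $s>0$ small. In directions $u'$ with $\langle v,u'\rangle\le0$ the halfspace can only grow. On the compact set of directions with $\langle v,u'\rangle\ge0$ its mass exceeds $p$, and it still does after the move. Thus $x+sv\in D_p$, contrary to the maximality of $x$. This proves the claim.

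Let $g:\Sigma_p\to\mathbb R^{d-2}$ be continuous. Extend $g|_Z$ to a continuous map $\tilde g$ on $\mathbb R^d$, and let $\pi$ be the metric projection onto $D_p$. For each $T>0$, by the Borsuk–Ulam theorem, the map
$$\theta\mapsto\big(\operatorname{dist}(\theta,O),\ \tilde g(\pi(T\theta))\big)\in\mathbb R^{d-1}$$
takes equal values at some pair $\pm\theta_T\in\mathbb S$. Along a sequence $T\to\infty$ we have $\theta_T\to\theta$ and $\pi(\pm T\theta_T)\to x^\pm$.

The points $x^\pm$ maximize $\langle\pm\theta,\cdot\rangle$ on $D_p$, so they are distinct. Also $\operatorname{dist}(\theta,O)=\operatorname{dist}(-\theta,O)\ge\kappa$. Hence $x^\pm\in Z$ and $g(x^+)=g(x^-)$.

The last assertion follows because a separable metric space of dimension $j$ embeds in $\mathbb R^{2j+1}$ (Hurewicz and Wallman, 1941). $\square$

### 2.2. A Minimization Problem on the Sphere

For non-zero vectors $v_1,\dots,v_n\in\mathbb R^d$ put
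$$\Pi=\{\theta:\langle v_i,\theta\rangle\le1\text{ for all }i\},\qquad Q=\Pi\cap\mathbb B,\qquad N=\Pi\cap\mathbb S .$$
For $J\subset\{1,\dots,n\}$ let $Q_J=\{\theta\in Q:\langle v_j,\theta\rangle=1\text{ for }j\in J\}$. The sets $J$ with $Q_J\ne\emptyset$ form a simplicial complex $\mathcal K$. It is the spherical version of the dual complex of a union of balls (Edelsbrunner, 1995).

**Definition.** The system $v_1,\dots,v_n$ is *admissible* if

- **(A1)** $N\cap(-N)=\emptyset$;
- **(A2)** for each $J\in\mathcal K$ we have $|J|<d$, the vectors $v_j$, $j\in J$, are linearly independent, and $Q_J$ meets the interior of $\mathbb B$.

Its *fan* is the set $\Gamma=\bigcup_{J\in\mathcal K}\operatorname{cone}\{v_j:j\in J\}$.

These cones are simplicial normal cones of $\Pi$, so $\Gamma\cap\mathbb S$ is homeomorphic to the geometric realization of $\mathcal K$.

Fix an admissible system. By linear independence, each $J\in\mathcal K$ has a point $\theta_J\in Q_J$ with $|\theta_J|<1$ and $\langle v_i,\theta_J\rangle<1$ for $i\notin J$. Fewer than $d$ linear constraints are tight at any point of $Q$. Hence all extreme points of $Q$ lie on $\mathbb S$, and $Q=\operatorname{conv}N$. If $c\in(0,1]$ is such that $c\mathbb B\subset Q$, then
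$$\max_{\theta\in N}\langle x,\theta\rangle\ge c|x|\qquad\text{for all }x.\tag{1}$$

Choose $\delta\in(0,1]$ so small that:

- **(a)** no $\theta\in\mathbb S$ has both $\theta$ and $-\theta$ in $(1+\delta)\Pi$;
- **(b)** $\{i:\langle v_i,\theta\rangle\ge1\}\in\mathcal K$ for all $\theta\in\mathbb B\cap(1+\delta)\Pi$;
- **(c)** for $J\in\mathcal K$ and any numbers $s_j\in[1,1+\delta]$, there is $\theta$ with $|\theta|<1$, $\langle v_j,\theta\rangle=s_j$ for $j\in J$, and $\langle v_i,\theta\rangle<1$ for $i\notin J$.

Here (a) and (b) follow by compactness, and (c) by perturbing $\theta_J$.

Let $E(s)=\exp(-s^{-3})$ for $s>0$ and $E(s)=0$ otherwise. Let $\beta$ vanish on $(-\infty,1]$, with $\beta''(s)$ proportional to $E(s-1)$ and $\beta(1+\delta)=2$. Then $\beta$ is convex, strictly so on $[1,\infty)$, and $\beta'(1+\delta)\ge2$. Define $\sigma$ by $\sigma(0)=0$ and
$$\sigma'(s)=\frac{E(3/2-s)}{E(3/2-s)+E(s-1/2)} .$$
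It is non-decreasing, equals $s$ for $s\le1/2$, and equals $1$ for $s\ge3/2$. Set
$$U(\theta)=\sum_{i=1}^n\beta(\langle v_i,\theta\rangle),\qquad w(\theta)=\sigma(U(\theta))-\sigma(U(-\theta)).$$
The function $U$ is convex. The function $w$ is smooth and odd, and $|w|\le1$. By (a), every $\theta\in\mathbb S$ has $U(\theta)\ge2$ or $U(-\theta)\ge2$. Consequently, on $\mathbb S$,
$$w(\theta)<-\tfrac12\iff U(\theta)<\tfrac12,\qquad\text{and in that case }w(\theta)=U(\theta)-1.\tag{2}$$
In particular, the minimum of $w$ on $\mathbb S$ is $-1$, attained exactly on $N$.

Thus $w$ is odd, as a perturbation of the halfspace function at the origin must be, and yet it agrees with a convex function wherever it is small. This allows its minimizers to be located exactly.

**Lemma 1.** *Let $x\ne0$ and let $\lambda:\mathbb R\to\mathbb R$ be smooth. Suppose that at every $t\in[-|x|,|x|]$ with $-2\le\lambda(t)\le0$,*
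$$\lambda'(t)>0,\qquad\text{and, if }t>0,\qquad t\lambda'(t)\le c/4,\quad\lambda''(t)\le0.\tag{3}$$
*Suppose also that $w(\theta)\ge\lambda(\langle x,\theta\rangle)$ on $\mathbb S$, with equality on a non-empty set $M$. Then $M$ is a single point if and only if $x\notin\Gamma$.*

*Proof.* **Localization.** By (3), on $[-|x|,|x|]$ the function $\lambda$ takes each value in $[-2,0]$ at most once, and crosses it upwards. By (1), $\lambda(t)\le-1$ for some $t\in[c|x|,|x|]$, whereas $\lambda(\langle x,\theta\rangle)\ge-1$ on $M$. So there is $t_1\ge c|x|$ with $\lambda(t_1)=-1$, and $\langle x,\theta\rangle\ge t_1$ on $M$.

To the right of $t_1$ we have $0<\lambda'\le1/(4|x|)$ as long as $\lambda\le0$. Hence this bound holds on all of $[t_1,|x|]$, and $\lambda\le-3/4$ there. By (2), $U\le1/4$ on $M$.

For small $\tau>0$, the function $\lambda$ is strictly increasing and concave on $I=[t_1-\tau,|x|]$. Therefore
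$$F(\theta)=U(\theta)-1-\lambda(\langle x,\theta\rangle)$$
is convex on $\{\theta\in\mathbb B:\langle x,\theta\rangle\in I\}$. On $\mathbb S\cap\{U<1/2\}$ it is non-negative and vanishes exactly on $M$.

**Interior points.** We show:

$(*)$ If $|\theta|<1$, $U(\theta)<1/2$ and $\langle x,\theta\rangle\in I$, then $F(\theta)\ge0$. If moreover $F(\theta)=0$, then $M$ has at least two points.

Consider the compact convex set
$$\{\vartheta\in\mathbb B:\langle v_i,\vartheta\rangle\le\max(1,\langle v_i,\theta\rangle)\text{ for all }i\}\subset(1+\delta)\Pi .$$
By (b) and (A2), fewer than $d$ of its linear constraints are tight at any point, so its extreme points lie on $\mathbb S$. Thus $\theta$ is a convex combination, with positive weights, of at least two distinct unit vectors $\vartheta_r$ with $U(\vartheta_r)\le U(\theta)$.

At least one of them has $\langle x,\vartheta_r\rangle\ge\langle x,\theta\rangle$. For each such $r$ we have $0\le F(\vartheta_r)\le F(\theta)$, and the second inequality is strict if $\langle x,\vartheta_r\rangle>\langle x,\theta\rangle$. So $F(\theta)\ge0$. If $F(\theta)=0$, all $\langle x,\vartheta_r\rangle$ equal $\langle x,\theta\rangle$, and all $\vartheta_r$ lie in $M$. This proves $(*)$.

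**The multiplier.** Fix $\theta\in M$ and put $\ell=\lambda'(\langle x,\theta\rangle)\in(0,1/(4|x|)]$. As $\theta$ is a local minimum of $F$ on $\mathbb S$,
$$\nabla F(\theta)=\nabla U(\theta)-\ell x=-\mu\theta\tag{4}$$
for some real $\mu$. If $\mu<0$, then $F((1-s)\theta)<0$ for small $s>0$, contradicting $(*)$. So $\mu\ge0$.

**The case $x\notin\Gamma$.** By (b), $\nabla U(\theta)\in\Gamma$, and so $\mu>0$. Any other $\theta'\in M$ would satisfy, by convexity,
$$0=F(\theta')\ge-\mu\langle\theta,\theta'-\theta\rangle>0 .$$
Hence $M=\{\theta\}$.

**The case $x\in\Gamma$.** Write $x=\sum_{j\in J}a_jv_j$ with $J\in\mathcal K$ and all $a_j>0$. Then $\sum a_j=\langle x,\theta_J\rangle\le|x|$, so $0<\ell a_j\le1/4$. Hence there are $s_j\in(1,1+\delta)$ with $\beta'(s_j)=\ell a_j$. Let $\theta^*$ be the point that (c) gives for these numbers. Then $|\theta^*|<1$ and $\nabla U(\theta^*)=\ell x$.

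So $\theta^*$ minimizes the convex function $U-\ell\langle x,\cdot\rangle$ on $\mathbb B$. By (4) and $\mu\ge0$, so does $\theta$. Hence $U$, and with it each of its convex summands, is affine on the segment $[\theta,\theta^*]$. Since $\beta$ is strictly convex near $s_j$, this forces $\langle v_j,\theta\rangle=s_j$ for $j\in J$.

It follows that $\langle x,\theta^*\rangle=\langle x,\theta\rangle$ and $U(\theta^*)=U(\theta)$. Thus $F(\theta^*)=0$, and $(*)$ shows that $M$ has at least two points. $\square$

## 3. Perturbed Student Distributions

Keep an admissible system and its function $w$. For small $a>0$ let
$$\psi(t)=c_a\int_t^\infty(1+s^2)^{-(1+a)/2}\,ds$$
be the tail of the Student distribution with $a$ degrees of freedom. The normalizing constant satisfies $c_a/a\to1/2$ as $a\to0$. We take $a\le1/2$ so small that $a/4\le c_a\le a$. Our aim is a density whose halfspace function is exactly
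$$\mathcal G(\theta;x)=\psi(t)+\varepsilon(1+t^2)^{-a/2}w(\theta),\qquad t=\langle x,\theta\rangle.\tag{5}$$
It is essential that $\varepsilon$ can be chosen independently of $a$. Constants denoted by $C$ or $C_\gamma$ do not depend on $a$ or $\varepsilon$. Write $\varrho(x)=(1+|x|^2)^{1/2}$ and $\hat g(\xi)=\int e^{-i\langle\xi,x\rangle}g(x)\,dx$.

**A kernel.** Define a real odd function $g$ by
$$\hat g(\xi)=-i\pi|\xi|e^{-|\xi|}w(\xi/|\xi|).$$
We have $|\partial^\gamma\hat g(\xi)|\le C_\gamma|\xi|^{1-|\gamma|}e^{-|\xi|/2}$. Split $\hat g$ by a smooth dyadic partition of unity. Integration by parts shows that, for any fixed $L$, the piece with $|\xi|\asymp2^j$ contributes at most
$$C\,2^{j(d+1+|\gamma|)}\exp(-2^{j-2})\,(1+2^j|x|)^{-L}$$
to $|\partial^\gamma g(x)|$. Taking $L>d+1+|\gamma|$ and summing over $j\in\mathbb Z$ gives
$$|\partial^\gamma g|\le C_\gamma\,\varrho^{-d-1-|\gamma|}.\tag{6}$$
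The marginal of $g$ in direction $\theta$ has Fourier transform $\hat g(r\theta)=-i\pi re^{-|r|}w(\theta)$, $r\in\mathbb R$. This is the transform of $-w(\theta)\frac{d}{dt}(1+t^2)^{-1}$. Therefore
$$\int_{\langle y,\theta\rangle\ge t}g(y)\,dy=\frac{w(\theta)}{1+t^2}.\tag{7}$$

**Mixing over scales.** For $u>0$ put $s=\sqrt{1+u}$ and
$$\nu(du)=c_a\cos(\pi a/2)\,\frac{u^{-(1+a)/2}}{s}\,du,\qquad b(u)=\frac{\tan(\pi a/2)}{\pi c_a}\,\frac{\sqrt u}{s}.$$
Note that $0\le b\le3$. For $0<\alpha<1$ and $q>0$ we have $\int_0^\infty u^{-\alpha}(u+q)^{-1}du=\pi q^{-\alpha}/\sin(\pi\alpha)$. With $q=1+t^2$ this yields
$$\int\frac{s}{\pi(s^2+t^2)}\,\nu(du)=c_aq^{-(1+a)/2},\qquad\int\frac{b(u)}{1+t^2/s^2}\,\nu(du)=q^{-a/2}.\tag{8}$$
Integrating the first identity in $t$ shows that $\nu$ is a probability measure.

Let $h\propto\varrho^{-d-1}$ be the spherical Cauchy density, whose marginals are standard Cauchy. Define
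$$f_0(x)=\int s^{-d}h(x/s)\,\nu(du),\qquad f_1(x)=\int b(u)s^{-d}g(x/s)\,\nu(du),\qquad f=f_0+\varepsilon f_1 .$$
By (8), all one-dimensional marginals of $f_0$ have tail $\psi$. So $f_0$ is the multivariate Student density, proportional to $\varrho^{-d-a}$. By (7) and (8), $f$ has integral one and its halfspace integrals are given by (5).

**Shape of the density.** Since $s\ge1$, we have $s\varrho(x/s)\ge\varrho(x)$. Thus (6) gives $|\partial^\gamma f_1|\le C_\gamma\varrho^{-|\gamma|}f_0$. The derivatives of $f_0$ obey the same bound, and so
$$|\partial^\gamma(f_1/f_0)|\le C\varrho^{-|\gamma|}\qquad\text{for }|\gamma|\le2 .$$
Hence $f>0$ for small $\varepsilon$. Moreover, $f^{-2/(d+a)}$ is a positive multiple of
$$(1+|x|^2)\,(1+\varepsilon f_1/f_0)^{-2/(d+a)},$$
whose Hessian differs from twice the identity by at most $C\varepsilon$.

Fix $\varepsilon\in(0,1/16]$, independently of $a$, so that $f>0$ and this Hessian is positive definite. Then $f$ is a strictly quasi-concave density. It is real-analytic, because $|\hat f(\xi)|\le Ce^{-|\xi|/2}$.

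**The median.** By (5), $D(0)=1/2-\varepsilon$ and $O(0)=N$. For $x\ne0$, inequality (1) provides $\theta\in N$ with $\langle x,\theta\rangle>0$. As $f>0$, we get $D(x)\le\mathcal G(\theta;x)<\mathcal G(\theta;0)=D(0)$. So the distribution is asymmetric, and its only median is the origin.

**The corners.** Now choose $a\le c\varepsilon/6$. Then $A=c_a/\varepsilon$ satisfies $4a\le A\le c/6$. Given $x\ne0$, put
$$\lambda(t)=\varepsilon^{-1}\big(D(x)-\psi(t)\big)\,q^{a/2},\qquad q=1+t^2 .$$
By (5), $w(\theta)\ge\lambda(\langle x,\theta\rangle)$ on $\mathbb S$, with equality exactly on $O(x)$. Differentiation gives
$$\lambda'=\frac{A}{q^{1/2}}+\frac{at\lambda}{q},\qquad\lambda''=-\frac{(1-a)At}{q^{3/2}}+a\lambda\,\frac{1-(1-a)t^2}{q^2}.$$
Where $-2\le\lambda\le0$, the first formula shows that $A/2\le q^{1/2}\lambda'\le3A/2\le c/4$. If in addition $t>0$, the second shows that
$$\lambda''\le-(1-a)(A-2a)\,t\,q^{-3/2}\le0 .$$
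Thus (3) holds. By Lemma 1, $O(x)$ is a single point if and only if $x\notin\Gamma$.

Each contour bounds a convex body with the origin in its interior, so radial projection maps it onto $\mathbb S$ by a bi-Lipschitz homeomorphism. We have proved the following.

**Proposition 2.** *For every admissible system there is an asymmetric distribution, with unique median $0$ and a positive, real-analytic, strictly quasi-concave density, such that*
$$\Sigma_p=\Gamma\cap\partial D_p\qquad\text{for all }0<p<p^* .$$
*In particular, every corner set is homeomorphic to $\mathcal K$.*

## 4. Log-Concave Distributions

Heavy tails were used above to obtain (3) at all distances from the median. Near the median they are not needed, provided that the kernel is replaced by one that decays faster than the Gaussian density. We obtain it by imposing the moment conditions for the Radon transform (see Helgason, 1999) on one spherical harmonic at a time.

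**Lemma 2.** *There is a smooth odd function $g$ with $|\partial^\gamma g(x)|\le C_\gamma e^{-|x|^2}$ for all $\gamma$, such that*
$$\int_{\langle y,\theta\rangle\ge t}g(y)\,dy=w(\theta)\qquad\text{for }\theta\in\mathbb S,\ |t|\le1 .$$

*Proof.* **Decay of the harmonics.** The function $E$ belongs to the Gevrey class of order $4/3$. This class is closed under integration, sums, products, composition and division by non-vanishing functions (Rodino, 1993), so it contains $w$. The spherical Laplacian $\Delta$ has analytic coefficients, and therefore $\|\Delta^jw\|_\infty\le C^{j+1}((2j)!)^{4/3}$.

Expand $w=\sum_{l\text{ odd}}w_l$ in spherical harmonics. Then $\|w_l\|_2\le l^{-2j}\|\Delta^jw\|_2$ and $\|w_l\|_\infty\le Cl^d\|w_l\|_2$. Taking $j$ to be the integer part of a small multiple of $l^{3/4}$, we obtain, for some $c_0>0$,
$$\|w_l\|_\infty\le C\exp(-c_0l^{3/4}).\tag{9}$$

**A cut-off with vanishing moments.** Fix an odd $l$ and put $R=l^{1/3}$. Let $y_0,\dots,y_l$ be the extremal points of the Chebyshev polynomial $T_l$, moved affinely from $[-1,1]$ to $[9,9+R^2]$. Lagrange interpolation gives numbers $a_j$ such that $\chi(0)=\sum_ja_j\chi(y_j)$ for all polynomials $\chi$ of degree at most $l$.

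The $a_j$ alternate in sign, as do the values of $T_l$ at its extremal points. Since $1+18/R^2\le\cosh(6/R)$,
$$\sum_j|a_j|=T_l(1+18/R^2)\le e^{6l/R}=\exp(6l^{2/3}).$$
Let $\eta$ be smooth and even, equal to one on $[-1,1]$, and supported in $[-2,2]$. Define
$$\eta_l(t)=\eta(t)-\tfrac12\sum_ja_j\big(\eta(t-\sqrt{y_j})+\eta(t+\sqrt{y_j})\big).$$
This function is even, equals one on $[-1,1]$, and vanishes for $|t|\ge R+5$. Its moments of order at most $2l$ vanish, and $|\hat\eta_l|\le2\exp(6l^{2/3})|\hat\eta|$.

**Inversion.** Define a real odd function $g_l$ by
$$\hat g_l(\xi)=-i|\xi|\,\hat\eta_l(|\xi|)\,w_l(\xi/|\xi|)=-i\,\frac{\hat\eta_l(|\xi|)}{|\xi|^{l-1}}\cdot|\xi|^lw_l(\xi/|\xi|).$$
The last factor is a polynomial. Up to sign, $\hat\eta_l(r)/r^{l-1}$ is the Fourier transform of the $(l-1)$-fold primitive of $\eta_l$. That primitive is smooth, even and supported in $[-R-5,R+5]$. By the Paley–Wiener theorem, $g_l$ is smooth and supported in $(R+5)\mathbb B$. As in (7), its integral over $\{\langle y,\theta\rangle\ge t\}$ equals $\eta_l(t)w_l(\theta)$.

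Fourier inversion, (9) and the bound on the support give
$$e^{|x|^2}|\partial^\gamma g_l(x)|\le C_\gamma\exp\big((l^{1/3}+5)^2+6l^{2/3}-c_0l^{3/4}\big).$$
The right-hand side is summable in $l$, so $g=\sum_lg_l$ has the required properties. $\square$

Let $\phi_d$ be the standard Gaussian density, and put $f=\phi_d+\varepsilon g$ with $g$ from Lemma 2. The ratio $g/\phi_d$ and its derivatives are bounded. Hence for small $\varepsilon\in(0,1)$ the function $f$ is a positive density, and the Hessian of $-\log f$ is uniformly close to the identity. With $\Phi$ the standard normal distribution function,
$$\mathcal G(\theta;x)=1-\Phi(\langle x,\theta\rangle)+\varepsilon w(\theta)\qquad\text{for }|x|\le1 .$$
As in Section 3, the origin is the unique median and $p^*=1/2-\varepsilon$.

For $0<|x|\le c\varepsilon/4$, take $\lambda(t)=(D(x)-1+\Phi(t))/\varepsilon$. This function has positive derivative, is concave for $t>0$, and satisfies $t\lambda'(t)\le|x|/\varepsilon\le c/4$ for $0<t\le|x|$. Lemma 1 therefore applies with $M=O(x)$. Since $D_p$ shrinks to the origin as $p\to p^*$, we obtain the following.

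**Proposition 3.** *For every admissible system there is an asymmetric distribution, with unique median $0$ and a positive, smooth, strictly log-concave density $f$, such that $\Sigma_p=\Gamma\cap\partial D_p$ for all $p<p^*$ close enough to $p^*$. The ratio $f/\phi_d$ can be made uniformly as close to one as desired.*

## 5. Distributions with Few Corners

### 5.1. Skeleta of a Simplex

Let $k$ be an integer with $d/2\le k\le d-1$, and put $n=d+1$. Identify $\mathbb R^d$ with the hyperplane $\sum\theta_i=0$ in $\mathbb R^n$. Put $r_j=(1/j-1/n)^{1/2}$. The condition $d\le2k$ is equivalent to $r_{k+1}<n^{-1/2}$. We may therefore choose $r$ with
$$r_{k+1}<r<\min\{r_k,\,n^{-1/2}\}.$$
Define $v_i$ by $\langle v_i,\theta\rangle=\theta_i/r$, so that $\Pi$ is a regular simplex.

Every unit vector has a coordinate of absolute value at least $n^{-1/2}>r$. This gives (A1).

For $1\le|J|=j\le d$, the shortest vector with $\theta_i=r$ on $J$ has all other coordinates equal to $-jr/(n-j)$. It lies in $\Pi$ and has length $r/r_j$, which is less than one for $j\le k$ and greater than one for $j>k$. So (A2) holds, and $\mathcal K$ consists of all sets with at most $k$ elements. Propositions 2 and 3 now give the following.

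**Proposition 4.** *Let $d\ge2$ and let $k$ be an integer with $d/2\le k\le d-1$. There is an asymmetric distribution on $\mathbb R^d$, with a unique median and a positive, real-analytic, strictly quasi-concave density, all of whose corner sets $\Sigma_p$, $0<p<p^*$, are bi-Lipschitz homeomorphic to the $(k-1)$-skeleton of a $d$-simplex. If this is required only for $p$ close to $p^*$, the density can instead be smooth and log-concave. For $k=\lceil d/2\rceil$, both the topological and the Hausdorff dimension of these corner sets attain the bound of Proposition 1.*

For $d=2$ every contour has exactly three corners. For $d=2k$ the corner set is the van Kampen–Flores complex. For $d=4$ this is the complete graph $K_5$.

### 5.2. Graphs in Dimension Four

Let $d=4$. Call a finite simple graph *admissible* if it is the complex $\mathcal K$ of an admissible system. We have just seen that $K_5$ is admissible.

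So is $K_{3,3}$. Let $T\subset\mathbb R^2$ be a centred equilateral triangle with inradius $r=3/5$, and let $\Pi=T\times T$. The set $\Pi\cap(-\Pi)$ is a product of two regular hexagons, with circumradius $r\sqrt{8/3}<1$. This gives (A1). A face defined by one side of each triangle is at distance $r\sqrt2<1$ from the origin. A face defined by two sides of the same triangle is at distance $2r>1$. So (A2) holds and $\mathcal K=K_{3,3}$.

**Lemma 3.** *An admissible graph remains admissible when an edge is subdivided or an isolated vertex is added. Any two distinct vertices can be joined by a new path, of some length, so that the graph remains admissible.*

*Proof.* We only add vectors to the system, which preserves (A1). It remains to identify the new complex and to check (A2).

**Subdividing an edge $\{i,j\}$.** Add $v=(1+\tau)(v_i+v_j)/2$. As $\tau\downarrow0$, the set $Q\cap\{\langle v,\cdot\rangle\ge1\}$ shrinks to $Q_{\{i,j\}}$. So for small $\tau$, no old constraint other than $i$ and $j$ is tight on this set, and the other edges are unaffected.

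The constraints $i$ and $j$ can no longer be tight together. Starting from $\theta_{\{i,j\}}$ and slightly decreasing one of $\langle v_i,\cdot\rangle$ and $\langle v_j,\cdot\rangle$, we reach a point of the open ball where the other one and the new constraint are both tight. Thus the edge is replaced by a path of length two, and (A2) holds.

**The free part of the sphere.** Let $\Omega=\{\theta\in\mathbb S:\langle v_i,\theta\rangle<1\text{ for all }i\}$. We show that $\Omega$ is non-empty and connected.

If $\theta\in Q_J\cap\mathbb S$, then $\theta$ and the $v_j$, $j\in J$, are linearly independent. Otherwise $\theta$ would be orthogonal to $\theta-\theta_J$, which is impossible as $|\theta_J|<1$. So the tight constraints form part of a local coordinate system on $\mathbb S$, and $N$ is a manifold with corners whose interior is $\Omega$.

For each vertex $i$, the face $Q_{\{i\}}$ contains an extreme point of $Q$, and hence meets $\mathbb S$. The local coordinates then give a point of $N$ at which only the constraint $i$ is tight.

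For $x\notin\Gamma$, no maximizer of $\langle x,\cdot\rangle$ on $Q$ lies in the open ball. The maximizer is therefore unique, lies in $N$, and depends continuously on $x$. Every $\theta\in N$ arises in this way, from $x=\theta$. Indeed $\theta$ is then the only maximizer, and this also shows that $\theta\notin\Gamma$, since for $x\in\Gamma$ some $\theta_J$ is a maximizer.

The set $\mathbb R^4\setminus\Gamma$ is connected, because $\Gamma$ lies in finitely many planes of codimension two. Hence $N$ is connected, and so is its interior $\Omega$.

**Adding a vertex.** Add $(1+\tau)\theta$ with $\theta\in\Omega$ and $\tau>0$ small. The part of $\mathbb B$ that is cut off meets none of the old hyperplanes.

**Joining $i$ and $j$.** To each vector $v$ associate the cap $\{\theta\in\mathbb S:\langle v,\theta\rangle\ge1\}$. By radial scaling, several halfspaces $\{\langle v,\cdot\rangle\ge1\}$ have a common point in $\mathbb B$ if and only if their caps intersect.

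Choose a smooth embedded arc in $N$, with interior in $\Omega$, from a point where only $i$ is tight to a point where only $j$ is tight. Let it be orthogonal to the boundaries of the two caps at its ends. Divide it by points $\theta_0,\dots,\theta_m$ into pieces of equal length $\ell$. Add the vectors $\theta_r/\cos(3\ell/4)$, whose caps have geodesic radius $3\ell/4$. As $m\to\infty$:

- consecutive points are at distance $(1+o(1))\ell$;
- all other pairs are at distance at least $(2-o(1))\ell$;
- the points $\theta_1,\dots,\theta_{m-1}$ are at distance at least $(1-o(1))\ell$ from all old caps.

For large $m$ the new caps thus form a chain from the cap of $v_i$ to the cap of $v_j$. Each new cap meets only its two neighbours in the chain, and belongs to no triple intersection.

The boundaries of two neighbouring caps cross in a circle. The disc spanned by this circle meets the open ball, and all other constraints are strict on it. So neighbours in the chain form edges satisfying (A2). No other edge is created, and no old vertex or edge is lost. $\square$

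By the theorem of Kuratowski (1930), a non-planar finite graph $G$ contains a subdivision of $K_5$ or of $K_{3,3}$. By Lemma 3 this subgraph is admissible. Add the remaining vertices of $G$, and then a path for each remaining edge. The result is an admissible graph homeomorphic to $G$. Propositions 2 and 3 realize it, while Proposition 1 excludes planar graphs. This proves the following characterization.

**Proposition 5.** *For a finite simple graph $G$, the following are equivalent. Each of (ii)–(iv) refers to a contiguous asymmetric distribution on $\mathbb R^4$ with a density and a unique median.*

*(i) $G$ is not planar.*

*(ii) For some such distribution with a positive, real-analytic, strictly quasi-concave density, $\Sigma_p$ is homeomorphic to $G$ for all $0<p<p^*$.*

*(iii) For some such distribution with a positive, smooth, log-concave density, $\Sigma_p$ is homeomorphic to $G$ for all $p<p^*$ close enough to $p^*$.*

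*(iv) For some such distribution, $\Sigma_p$ is homeomorphic to $G$ along a sequence $p\uparrow p^*$.*

## 6. Conclusion

For contiguous asymmetric distributions with a density and a unique median, the least possible dimension of the corner sets near the median is $\lceil d/2\rceil-1$. A single real-analytic strictly quasi-concave density attains it at all levels. In $\mathbb R^4$, the first dimension in which this value is less than $d-2$, planarity is the only obstruction to a finite graph being the corner set.

Two questions remain open. First, our log-concave examples control only the inner contours, and we do not know whether a light-tailed distribution can keep the dimension at most $\lceil d/2\rceil-1$ at all levels for general $d$. Second, we do not know which complexes of the minimal dimension occur when $d\ge5$.
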